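\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\ip}[2]{\langle #1,#2\rangle}
\providecommand{\ub}[1]{\overline{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Truncated Inference in Stochastic Latent Variable Optimization:\\ The Exact Condition on the Tolerance Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic sufficient descent majorization-minimization stops the inference of a latent variable once the duality gap is at most $\rho_t/2$ times the squared gradient norm. Its existing analysis requires $\sum_t\rho_t<\infty$. We determine exactly which non-increasing tolerances $\rho_t$ guarantee stationary accumulation points. For step sizes $\alpha_t$ and at least three model parameters the condition is $\sum_t\alpha_t\rho_t<\infty$. It is sufficient even for non-differentiable objectives. For every vanishing tolerance that violates it, the method can cycle forever with probability one, although inference is plain gradient descent on a strongly convex function. The weaker condition $\rho_t\to0$ is enough for one or two parameters, and in general from a sharp degree of smoothness onwards.
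\end{abstract}

\section{Introduction}

This work concerns objectives in which each data term has its own latent variable,
\begin{align}
  J(\theta)=\frac1N\sum\nolimits_{i=1}^N J_i(\theta),\qquad J_i(\theta)=\min_{u}\ub J_i(\theta,u),\qquad\theta\in\R^d.
  \label{eq:objective}
\end{align}
The minimization over $u$, called inference, is usually iterative and dominates the run time. Zach and Le~\cite{zach} propose to truncate it. Their stochastic \emph{sufficient descent majorization-minimization} method (SuDeMM) samples a term, runs inference until the duality gap is at most $\frac{\rho_t}{2}\norm{\nabla_\theta\ub J_i}^2$, and takes a gradient step of size $\alpha_t$.

The tolerances $\rho_t$ therefore determine the cost of the method. The analysis in~\cite{zach} uses $\sum_t\rho_t<\infty$, and its authors note that intuition only calls for $\rho_t\to0$. We ask \emph{which tolerance schedules are actually safe}, in the sense that bounded runs accumulate only at stationary points. For standard step sizes and non-increasing $\rho_t$ we obtain a complete answer:
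\begin{enumerate}
\item If $d\ge3$, a schedule is safe if and only if $\sum_t\alpha_t\rho_t<\infty$.
\item This condition remains necessary if $J$ has $d-1$ derivatives that are H\"older continuous with any exponent below one.
\item If $d\le2$, or if $J$ has $d-1$ Lipschitz continuous derivatives, a schedule is safe if and only if $\rho_t\to0$.
\end{enumerate}
For example, let $\alpha_t=1/t$ and $d\ge3$. Then $\rho_t=1/\log^2(t+1)$ is safe and $\rho_t=1/\log(t+1)$ is not.

Sufficiency (Section~\ref{sec:sufficient}) follows from a suitable Lyapunov function. Our main contribution is necessity (Section~\ref{sec:necessary}). We construct an objective with a closed, attracting valley. One part of its floor is an ordinary descent, and another part is a fractal arc of stationary points along which the objective rises again. Truncation errors drive the iterates around this loop, however slowly $\sum_t\alpha_t\rho_t$ diverges. These errors need no adversary: they arise from cold-started gradient descent that stops as soon as the gap test is met. Section~\ref{sec:applications} gives consequences for the cost of inference and for biased gradient methods in general.

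\section{Related Work}

SuDeMM~\cite{zach} belongs to the majorization-minimization methods whose upper bounds need not touch the objective~\cite{parizi}. Its stochastic analysis assumes bounded iterates and summable tolerances. We are not aware of an earlier sharp condition for it.

Truncated inference yields biased gradients. For objectives with a Lipschitz gradient, errors of the order of the step size are treated in~\cite{bertsekas}. More generally, a bias of size $\beta_t$ enters the descent inequality as $\alpha_t\beta_t^2$ (see e.g.~\cite{ajalloeian}), so that $\sum_t\alpha_t\beta_t^2<\infty$ suffices. The objective in Eq.~\ref{eq:objective} can have kinks, and we replace it by its sup-convolution~\cite{lasry}. This mirrors the use of the Moreau envelope for weakly convex functions by Davis and Drusvyatskiy~\cite{davis}, and for inexact inner maximization by Jin et al.~\cite{jin}.

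If the bias merely vanishes, bounded iterates approach the chain-recurrent set of the gradient flow. This set consists of stationary points when the critical values have empty interior~\cite{benaim,tadic}, and our positive result for $\rho_t\to0$ is an instance of that principle. Nonsmooth semialgebraic objectives are covered in~\cite{bolte}, and a Morse--Sard theorem for differences of convex functions in the plane is proved in~\cite{pavlica}.

Whitney~\cite{whitney} found a function that is not constant on an arc of critical points, and Hurley~\cite{hurley} showed that gradient flows can have non-stationary chain-recurrent points. These are the closest precursors of our example. They indicate that some vanishing errors are harmful, but they do not identify the harmful rates. Pathological subgradient sequences for Lipschitz functions are given in~\cite{daniilidis,rios}, the latter using a Whitney-type fractal. Our valley is built by iterating a rearrangement of small balls, a device known from quasiconformal maps~\cite{gehring}. To our knowledge, the new elements are the attracting valley with a Lyapunov function at every scale, which gives the exact threshold despite sampling noise, and the realization of the errors by a standard inner solver.

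\section{Stochastic Minimization Using a Gap Test}

\paragraph{General setting}
A \emph{problem} is given by functions $\ub J_i:\R^d\times\mathcal U\to\R_{\ge0}$, $i=1,\dotsc,N$, such that
\begin{enumerate}
\item $\ub J_i(\cdot,u)$ has an $L$-Lipschitz gradient, with $L>0$ independent of $i$ and $u$,
\item $\ub J_i(\theta,\cdot)$ is convex and attains its minimum $J_i(\theta)$.
\end{enumerate}
Then $J-\frac L2\norm{\cdot}^2$ is concave. The objective need not be differentiable, as the example $\min_{|u|\le1}(\frac12\theta^2+u\theta+\frac12)=\frac12(|\theta|-1)^2$ shows. We call $\theta$ \emph{stationary} if $0$ belongs to the Clarke subdifferential $\partial J(\theta)$. Where $J$ is differentiable this means $\nabla J(\theta)=0$.

Let $\cP_d$ be the class of all problems with $d$ parameters. For real $p\ge2$ put $q=\lceil p\rceil-1$, and let $\cH^p$ consist of the $C^q$ functions whose derivatives of order $q$ are locally H\"older continuous with exponent $p-q\in(0,1]$. Thus $\cH^2=C^{1,1}_{\rm loc}$ and $\cH^d=C^{d-1,1}_{\rm loc}$. We write $\cP_d^p$ for the problems with $J\in\cH^p$.

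\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require Initial $\theta_0$, step sizes $\alpha_t$, tolerances $\rho_t$
\For{$t=1,2,\dotsc$}
\State Draw $i_t$ uniformly from $\{1,\dotsc,N\}$, independently of the past
\State Find $u_t$ such that Eq.~\ref{eq:test} holds for $g_t=\nabla_\theta\ub J_{i_t}(\theta_{t-1},u_t)$
\State $\theta_t\gets\theta_{t-1}-\alpha_tg_t$
\EndFor
\end{algorithmic}
\caption{Stochastic SuDeMM~\cite{zach}}
\label{alg:main}
\end{algorithm}

\paragraph{The algorithm}
Alg.~\ref{alg:main} accepts any latent variable that passes the test
\begin{align}
  \ub J_{i_t}(\theta_{t-1},u_t)-J_{i_t}(\theta_{t-1})\le\frac{\rho_t}{2}\norm{g_t}^2.
  \label{eq:test}
\end{align}
In~\cite{zach} a dual lower bound stands in place of $J_{i_t}$. That test implies Eq.~\ref{eq:test}, so our positive results cover every dual solver. Our negative results use the tight lower bound. A \emph{run} is any execution in which $u_t$ is chosen measurably and without knowledge of future samples. We write $\EE_{t-1}$ for the expectation given the first $t-1$ iterations, and $\bar g_t=\EE_{t-1}g_t$.

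\paragraph{Safe schedules}
A \emph{schedule} is a pair of deterministic positive sequences such that
\begin{align*}
  \sum\nolimits_t\alpha_t=\infty,\qquad\sum\nolimits_t\alpha_t^2<\infty,\qquad\rho_1\ge\rho_2\ge\dotsb.
\end{align*}
It is \emph{safe} for a class if, for every problem in the class and every run, the following holds almost surely (a.s.): if $(\theta_t)_t$ is bounded, then all its accumulation points are stationary.

\section{Sufficient Conditions}
\label{sec:sufficient}

Applying the descent lemma to the current upper bound loses the entire gap in each iteration, which leads to $\sum_t\rho_t<\infty$. We instead measure progress with the fixed upper bound
\begin{align*}
  M(\theta):=\max_z\left\{J(z)-L\norm{z-\theta}^2\right\}\ge J(\theta).
\end{align*}
The function $\varphi=L\norm{\cdot}^2-J$ is $L$-strongly convex, and $M(\theta)=\varphi^*(2L\theta)-L\norm\theta^2$. The first summand is convex with a $4L$-Lipschitz gradient. Hence $M$ has the $2L$-Lipschitz gradient $\nabla M(\theta)=2L(z(\theta)-\theta)$, where $z(\theta)$ is the maximizer. Moreover, $z(\theta)=\theta$ is equivalent to $2L\theta\in\partial\varphi(\theta)$, i.e.\ to $0\in\partial J(\theta)$. Thus $M$ and $J$ have the same stationary points and agree on them.

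Assume that $\rho_t\le1/(2L)$ from some iteration onwards. We condition on the history up to that iteration and consider only later ones. Abbreviate $\theta=\theta_{t-1}$. The test and the descent lemma for $\ub J_{i_t}(\cdot,u_t)$ give, for all $z$,
\begin{align}
  J_{i_t}(z)\le J_{i_t}(\theta)+\frac{\rho_t}2\norm{g_t}^2+\ip{g_t}{z-\theta}+\frac L2\norm{z-\theta}^2.
  \label{eq:model}
\end{align}
Choosing $z=\theta-g_t/L$ and using $J_{i_t}\ge0$ yields
\begin{align}
  \norm{g_t}^2\le4LJ_{i_t}(\theta)\le4LNJ(\theta),\qquad\EE_{t-1}\norm{g_t}^2\le4LJ(\theta).
  \label{eq:gbound}
\end{align}
Now choose $z=z(\theta)$. Strong concavity of the maximized function gives $J(z)-J(\theta)\ge\frac{3L}2\norm{z-\theta}^2$. The conditional expectation of Eq.~\ref{eq:model} therefore implies $\ip{\bar g_t}{z-\theta}\ge L\norm{z-\theta}^2-2L\rho_tJ(\theta)$, that is,
\begin{align}
  \ip{\nabla M(\theta)}{\bar g_t}\ge\tfrac12\norm{\nabla M(\theta)}^2-4L^2\rho_tJ(\theta).
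  \label{eq:align}
\end{align}
By the descent lemma for $M$ and $J\le M$ we obtain
\begin{align}
  \EE_{t-1}M(\theta_t)\le\left(1+4L^2\alpha_t(\alpha_t+\rho_t)\right)M(\theta_{t-1})-\frac{\alpha_t}2\norm{\nabla M(\theta_{t-1})}^2.
  \label{eq:descent}
\end{align}
The tolerance is now weighted by the step size. To conclude we use the following standard type of argument (cf.~\cite{bertsekas,benaim}), which is proved in Appendix~\ref{app:descent}.

\begin{lemma}
\label{lem:descent}
Let $U$ have a Lipschitz gradient. Consider the event that $g_t$, $\EE_{t-1}\norm{g_t}^2$ and $\nabla U(\theta_t)$ are bounded and that $\ip{\nabla U(\theta_{t-1})}{\bar g_t}\ge\frac12\norm{\nabla U(\theta_{t-1})}^2-o(1)$. Almost surely on this event:
\begin{enumerate}
\item[(a)] If $U(\theta_t)$ converges, then $\nabla U(\theta_t)\to0$.
\item[(b)] If the iterates stay in a compact set $K$ and $\{U(\theta):\theta\in K,\ \nabla U(\theta)=0\}$ has empty interior, then $U(\theta_t)$ converges.
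\end{enumerate}
\end{lemma}

\begin{proposition}
\label{prop:sufficient}
If a schedule satisfies $\sum_t\alpha_t\rho_t<\infty$, then in every run, a.s., $J(\theta_t)$ converges, $\nabla M(\theta_t)\to0$, and all accumulation points are stationary. Boundedness of the iterates is not required.
\end{proposition}
\begin{proof}
We have $\rho_t\to0$, since $\rho_t$ is non-increasing and $\sum_t\alpha_t=\infty$. By Eq.~\ref{eq:descent}, the quotient of $M(\theta_t)$ and the convergent product $\prod_{s\le t}(1+4L^2\alpha_s(\alpha_s+\rho_s))$ is a non-negative supermartingale. Hence $M(\theta_t)$ converges a.s., and $J(\theta_t)$ is bounded. So is $\nabla M(\theta_t)$, because $M\ge0$ implies $\norm{\nabla M}^2\le4LM$. Eqs.~\ref{eq:gbound} and~\ref{eq:align} and Lemma~\ref{lem:descent}(a) give $\nabla M(\theta_t)\to0$. Finally, Eqs.~\ref{eq:model} and~\ref{eq:gbound} for exact inference, averaged over the terms, show that
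\[
0\le M(\theta)-J(\theta)\le2\sqrt{LJ(\theta)}\,\norm{z(\theta)-\theta}.
\]
The right side tends to zero along the iterates.
\end{proof}

\subsection{Extension to arbitrary vanishing tolerances}

We use Bates' form of Sard's theorem~\cite{bates}: for $d\ge2$ the critical values of a function in $C^{d-1,1}_{\rm loc}(\R^d)$ have Lebesgue measure zero. For $d=1$ the same holds for every $C^1$ function by the classical theorem.

\begin{proposition}
\label{prop:sard}
Every schedule with $\rho_t\to0$ is safe for $\cP_1$, for $\cP_2$, and for $\cP_d^p$ with $p\ge d$.
\end{proposition}
\begin{proof}
Apply the theorem to $M\in C^{1,1}$ if $d\le2$, and to $J$ otherwise. In both cases the critical values of $M$ have measure zero. If the iterates are bounded, then Eqs.~\ref{eq:gbound} and~\ref{eq:align} verify the hypotheses of Lemma~\ref{lem:descent} for $U=M$. Parts (b) and (a) yield $\nabla M(\theta_t)\to0$.
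\end{proof}

\section{Necessary Conditions}
\label{sec:necessary}

\paragraph{Tolerances that do not vanish}
Suppose that $\rho_t\ge\rho>0$ for all $t$. Let
\[
\ub J_{1,2}(\theta,u)=\tfrac12\norm{\theta\pm e_1}^2+\tfrac12\norm{\theta-u}^2,\qquad\beta=\tfrac14\min(1,\sqrt\rho).
\]
Here $J$ is quadratic and $0$ is its only stationary point. Take $u_t=\theta_{t-1}-\beta e_1$ if this passes the test, and $u_t=\theta_{t-1}$ otherwise. The run is bounded: once $\alpha_t\le1$, the point $\theta_t$ is a convex combination of $\theta_{t-1}$ and a vector of norm at most $2$. If $\norm{\theta_{t-1}}\le\frac14$, the first choice passes and $g_t=\theta_{t-1}\pm e_1+\beta e_1$. The random series $\sum_t\pm\alpha_t$ converges a.s., so $\theta_t\to0$ would force $\ip{e_1}{\theta_t}\to-\infty$. Hence there is a.s.\ a non-stationary accumulation point, and $\rho_t\to0$ is necessary for all our classes.

\paragraph{Cold-started inference}
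For vanishing tolerances we fix the inference method in advance. \emph{Cold-started gradient inference} iterates $u\gets u-\nabla_u\ub J_{i_t}(\theta_{t-1},u)$ from $u=0$ and returns the first iterate that passes the test. If none does, it returns the limit. For the problems below this limit is the exact minimizer, and it is needed only if $\nabla J_{i_t}(\theta_{t-1})=0$. Throughout the construction we fix $2\le p<d$.

\subsection{An attracting valley}

Let $\gamma:\R/\ell\mathbb Z\to\R^d$ be a smooth simple closed curve, parametrized by arc length, with $\gamma(s)=se_1$ for $|s|\le5$. We take it large enough to have an embedded tubular neighborhood of radius $4$. Points in this neighborhood are written as $\gamma(s)+y$ with $y\perp\gamma'(s)$. The gradients of $s$ and of $\norm y$ are orthogonal. Let $\cT_c=\{\norm y\le c\}$, and let $B$ be the closed unit ball. Fix a smooth non-decreasing function $\chi$ with $\chi(s)=0$ for $s\le-\frac12$, $\chi(s)=1$ for $s\ge\frac12$, and $\chi'(0)>0$. In formulas involving $\chi$ we take $s\in[-\ell/2,\ell/2)$.

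\begin{lemma}
\label{lem:valley}
For every $r_0>0$ there are $0<r\le\min(r_0,\frac14)$, constants $A,C\ge1$, compactly supported functions $f,h\in\cH^p$, and vector fields $G,G_0,G_1,\dotsc$ on $\cT_3$, each of which is locally a gradient, such that the following holds on $\cT_3$ with $\eps_k:=r^{(p-1)k}$.
\begin{enumerate}
\item[(a)] $\ip{\nabla h}{\nabla f}\ge\frac12\norm{\nabla h}^2$, and $\nabla h$ vanishes only where $h=0$. Outside the interior of $B$ we have $h=A\norm y^p$ and $f=h+\chi(s)-\chi(s-3)$.
\item[(b)] $\ip G{\nabla f}\ge\frac13\norm{\nabla f}^2$ and $\norm G\le3\norm{\nabla f}$.
\item[(c)] $\norm{G_k-G}\le C\eps_k$, $\ \norm{G_k}\ge\eps_k/C$, and $G_k$ is $C$-Lipschitz.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:valley}. The floor of the valley is the set $\{h=0\}$. Along it $f$ rises from $0$ to $1$ inside $B$ and drops back near $s=3$. Informally, a bias of size $\eps_k$ overcomes all features of the floor below a certain scale. At that resolution the floor has length about $1/\eps_k$ and is traversed at speed about $\eps_k$. Since the test permits $\eps_k^2\approx\rho_t$, one lap should consume a fixed amount of $\sum_t\alpha_t\rho_t$.

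The fields $G_k$ make this precise. Put $\nu_k=G_k/\norm{G_k}$. If $\norm{\nabla f}\ge3C\eps_k$, then (b) and (c) give $\ip{G_k}{\nabla f}\ge0$. Hence $\ip{\nu_k}{\nabla f}\ge-3C\eps_k$ everywhere in $\cT_3$, and for any vector $b$,
\begin{align}
  \ip{\nu_k}{b}\ge4C\eps_k\quad\Longrightarrow\quad\ip{G_k}{\nabla f+b}\ge C\eps_k\norm{G_k}\ge\eps_k^2.
  \label{eq:push}
\end{align}

\subsection{The inference problem}

We now design an inner objective for which $k$ gradient steps leave such a bias. Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $[\frac12,2]$ and is supported in $[\frac14,4]$. We use Lemma~\ref{lem:valley} with a small $r_0<\frac1{16}$ that depends only on $\zeta$ and is specified below.

The field $\nu_k$ is $O(1/\eps_k)$-Lipschitz on $\cT_3$. Extend it by zero and mollify it at a sufficiently small fixed multiple of $\eps_k$, so that it changes by at most $\frac14$ on $\cT_2$. Then compose it with a fixed smooth map into $B$ that equals $z/\norm z$ for $\norm z\ge\frac12$. This gives smooth fields $v_k$ on $\R^d$ with $\norm{v_k}\le1$ and $\norm{D^jv_k}=O(\eps_k^{-j})$ for $j=1,2$, such that
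\begin{align}
  \norm{v_k}=1\quad\text{and}\quad\ip{v_k}{\nu_k}\ge\tfrac34\qquad\text{on }\cT_2.
  \label{eq:vk}
\end{align}
For $k\ge1$ and a constant $\Lambda\ge1$ define
\begin{align*}
  w_k:=\eps_kv_k,\qquad b_k:=\Lambda(w_k-w_{k+1})+(Dw_k)^Tw_{k+1}.
\end{align*}
The Jacobians $Dw_k$ are uniformly bounded, so $\ip{\nu_k}{b_k}\ge(\Lambda/2-O(1))\eps_k$ on $\cT_2$. We fix $\Lambda$ so large that Eq.~\ref{eq:push} gives
\begin{align}
  \ip{G_k}{\nabla f+b_k}\ge\eps_k^2\qquad\text{on }\cT_2,\quad k\ge1.
  \label{eq:good}
\end{align}
Let $R=2\Lambda\max_{\cT_2}\norm\theta$, $w_0=Re_1$, $\eta_0=R$, and $\eta_k=\eps_k$ for $k\ge1$. Note that $\eta_{k+1}\le r\eta_k$. Define
\begin{align}
  E(\theta,w):=\tfrac12\norm w^2-\sum\nolimits_{k\ge0}\zeta\!\left(\norm w/\eta_k\right)\ip{w_{k+1}(\theta)}{w-w_k(\theta)}.
  \label{eq:E}
\end{align}
The summands are supported on the disjoint annuli $\eta_k/4\le\norm w\le4\eta_k$. In the joint variable $(\theta,w)$, summand $k$ has first derivatives of size $O(\eta_k)$ and second derivatives of size $O(\eta_k/\eta_{k+1})=O(1)$. Thus $E$ is continuously differentiable also at $w=0$, its gradient is Lipschitz, and $\norm{\nabla E}=O(\norm w)$.

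The Hessian of summand $k$ in $w$ alone has norm at most $C_\zeta\eta_{k+1}/\eta_k\le C_\zeta r$, where $C_\zeta$ depends only on $\zeta$. We choose $r_0\le1/(3C_\zeta)$. Then $E(\theta,\cdot)$ is $\frac23$-strongly convex with a $\frac43$-Lipschitz gradient, $E(\theta,0)=0$, and $E\ge\frac13\norm w^2$.

Let $\phi$ be smooth and compactly supported with $\nabla\phi=e_1$ on $\cT_3$. For a noise amplitude $a\in[\frac14,\frac12]$ our problem is
\begin{align}
  \ub J_{1,2}(\theta,u):=c_0+f(\theta)\pm a\phi(\theta)+E(\theta,\Lambda\theta+Re_1-u),\qquad u\in\R^d,
  \label{eq:problem}
\end{align}
where the constant $c_0$ makes both terms non-negative. Its objective is $J=c_0+f$. In the variable $w=\Lambda\theta+Re_1-u$ the gap is $E(\theta,w)$, and on $\cT_2$ the gradient is
\begin{align}
  g=\nabla f\pm ae_1+b,\qquad b=\Lambda\nabla_wE+\nabla_\theta E,\qquad\norm b\le C_1\norm w.
  \label{eq:g}
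\end{align}

An inference step reads $w\gets w-\nabla_wE$. It maps the entire annulus $\eta_k/2\le\norm w\le2\eta_k$ to the point $w_{k+1}(\theta)$. For $\theta\in\cT_2$ the cold start $u=0$ lies in annulus $0$. By Eq.~\ref{eq:vk} and induction, the $k$-th iterate is therefore exactly $w_k(\theta)$ for all $k\ge1$. Inserting it into Eq.~\ref{eq:E} shows that
\begin{align}
  \text{iterate $k\ge1$ has gap }\tfrac12\eps_k^2\text{ and bias }b_k(\theta).
  \label{eq:iterate}
\end{align}

\subsection{Counting laps}

One difficulty remains. The number of inference steps is decided by the test, so it may depend on $\theta$ and on the sample. We show that for a suitable amplitude $a$ this rarely matters.

\begin{proposition}
\label{prop:cycle}
Let $2\le p<d$ and $\bar c>0$. There is a finite list of problems in $\cP_d^p$, each with $N=2$, jointly Lipschitz gradients, and strongly convex inference of condition number at most $2$, with the following property. For every schedule with
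\[
\alpha_t,\rho_t\le\bar c,\qquad\rho_t\to0,\qquad\sum\nolimits_t\alpha_t\rho_t=\infty,
\]
there is a problem in the list on which cold-started gradient inference and $\theta_0=0$ give a bounded run that a.s.\ has a non-stationary accumulation point. Moreover, $\limsup_tJ(\theta_t)-\liminf_tJ(\theta_t)\ge1$ a.s.
\end{proposition}

\begin{proof}
If the method is applied to $\ub J_i(\lambda\theta,u)$, then $\lambda\theta_t$ is the run for $\ub J_i$ with the schedule $(\lambda^2\alpha_t,\lambda^2\rho_t)$. It therefore suffices to treat Eq.~\ref{eq:problem} for a sufficiently small $\bar c\le1$. The constants $c_1,C_1,C_2,C_3$ below depend neither on the schedule nor on $a$.

\emph{The run stays in $\cT_2$.} Let $\theta_{t-1}\in\cT_2$. Any latent variable that passes the test has $\frac13\norm w^2\le\frac{\rho_t}2\norm g^2$. With Eq.~\ref{eq:g} this gives $\norm b\le C_1\sqrt{3\rho_t/2}\,(\norm{\nabla f}+1+\norm b)$. For small $\bar c$ we conclude that
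\begin{align}
  \norm b\le C_2\sqrt{\rho_t}\le\tfrac12.
  \label{eq:bias}
\end{align}
Thus $\norm{g_t-\nabla f}\le1$. Where $1\le\norm y\le2$, the derivative of $f$ in the direction $\nabla\norm y$ is $Ap\norm y^{p-1}\ge2$. So $\ip{\nabla\norm y}{g_t}\ge1$ there, and for small $\bar c$ the step decreases $\norm y$. All steps have length at most $1$ for small $\bar c$. Hence the iterates remain in $\cT_2$, and the segments joining them remain in $\cT_3$.

\emph{A bound valid in every iteration.} Let $k_t\ge1$ be the least $k$ with $\eps_k\le a\sqrt{\rho_t}$. This sequence is deterministic and non-decreasing, and $c_1\rho_t\le\eps_{k_t}^2\le\rho_t$ with $c_1=\eps_1^2/16$. Put
\[
\Delta_t:=\ip{G_{k_t}(\theta_{t-1})}{\bar g_t},\qquad x:=\norm{\nabla f(\theta_{t-1})}.
\]
Lemma~\ref{lem:valley}(b,c) and Eq.~\ref{eq:bias} give
\begin{align}
  \Delta_t\ge\tfrac13x^2-C\sqrt{\rho_t}\,x-(3x+C\sqrt{\rho_t})\,C_2\sqrt{\rho_t}\ge\tfrac14x^2-C_3\rho_t.
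  \label{eq:always}
\end{align}

\emph{A better bound in most iterations.} Fix $\delta>0$, and call $t$ \emph{borderline} for $a$ if $|\log(a\sqrt{\rho_t}/\eps_k)|\le\delta$ for some $k$. We claim that, beyond a deterministic index,
\begin{align}
  \Delta_t\ge c_1\rho_t\qquad\text{whenever $t$ is not borderline.}
  \label{eq:mostly}
\end{align}
Let $\tau=\frac a2(1-e^{-\delta})$. If $x>\tau$, the claim follows from Eq.~\ref{eq:always} and $\rho_t\to0$. So let $x\le\tau$. Every inference iterate with $\norm b\le\tau$ then has $e^{-\delta}a\le\norm g\le e^\delta a$, for either sample. For large $t$ this applies to iterate $k_t$ by Eq.~\ref{eq:g}, and to every iterate that passes the test by Eq.~\ref{eq:bias}. Since $t$ is not borderline,
\[
\eps_{k_t}<e^{-\delta}a\sqrt{\rho_t}\qquad\text{and}\qquad\eps_{k_t-1}>e^{\delta}a\sqrt{\rho_t}.
\]
By Eq.~\ref{eq:iterate}, iterate $k_t$ passes and the iterates $1,\dotsc,k_t-1$ do not. The cold start has gap at least $R^2/12$ and also fails for large $t$. Hence inference stops at $k_t$ for both samples, so $\bar g_t=\nabla f+b_{k_t}$. Eq.~\ref{eq:good} now proves the claim.

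\emph{Choice of the amplitude.} Our list consists of $Q\ge2(c_1+C_3)/c_1$ distinct amplitudes in $[\frac14,\frac12]$. Their logarithms are distinct modulo $\log(1/\eps_1)>\log2$. For sufficiently small $\delta$, each $t$ is thus borderline for at most one of them. Let $\Sigma_T=\sum_{t\le T}\alpha_t\rho_t$. By the pigeonhole principle there is one amplitude whose borderline iterations contribute at most $\Sigma_T/Q$ to $\Sigma_T$ for infinitely many $T$. We select it. For these $T$, Eqs.~\ref{eq:always} and~\ref{eq:mostly} give
\begin{align}
  \sum\nolimits_{t\le T}\alpha_t\Delta_t\ge\frac{c_1}2\Sigma_T-O(1).
  \label{eq:lower}
\end{align}

\emph{The run winds around the valley.} Lift the polygonal path of the iterates to the universal cover of $\cT_3$, on which $s$ is real-valued. Write $s_t$ for the lifted coordinate, with $s_0=0$, and let $W_T=1+\max_{t\le T}|s_t|$. On the cover $G_k$ has a potential $V_k$ with $V_k(\theta_0)=0$. Each $\theta_t$ with $t\le T$ can be joined to $\theta_0$ by a path of length $O(W_T)$. Lemma~\ref{lem:valley}(b,c) therefore implies
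\[
|V_k(\theta_t)|=O(W_T),\qquad|V_{k'}(\theta_t)-V_k(\theta_t)|=O(\eps_kW_T)\quad\text{for }k'\ge k.
\]
The descent lemma along one step gives
\[
\alpha_t\Delta_t\le V_{k_t}(\theta_{t-1})-V_{k_t}(\theta_t)-\alpha_t\ip{G_{k_t}(\theta_{t-1})}{g_t-\bar g_t}+O(\alpha_t^2).
\]
We sum over $t\le T$. The potentials telescope except where $k_t$ changes. Since $k_t$ is monotone, these changes cost $O(W_T\sum_k\eps_k)=O(W_T)$ in total. The inner product terms form an $L^2$-bounded martingale, which converges a.s. Hence $\sum_{t\le T}\alpha_t\Delta_t\le O(W_T)$ plus an a.s.\ finite random constant. By Eq.~\ref{eq:lower}, $\limsup_TW_T/\Sigma_T>0$ a.s. In particular $(s_t)_t$ is unbounded. Its increments tend to zero, so it accumulates at every residue modulo $\ell$.

\emph{Accumulation points.} By Lemma~\ref{lem:valley}(a) and Eq.~\ref{eq:bias}, Lemma~\ref{lem:descent} applies to $U=h$ and $K=\cT_2$, where $0$ is the only critical value. Thus a.s.\ every accumulation point has $\nabla h=0$, and hence $h=0$. On the cross-sections $s=-2,2,3$ this forces $y=0$. Therefore $-2e_1$, $2e_1$ and $3e_1$ are all accumulation points. We have $f(-2e_1)=0$, $f(2e_1)=1$ and $\nabla f(3e_1)=-\chi'(0)e_1\ne0$.
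\end{proof}

We can now state the characterization announced in the introduction.

\begin{proposition}
\label{prop:main}
For the classes $\cP_d$ with $d\ge3$ and $\cP_d^p$ with $2\le p<d$, a schedule is safe if and only if $\sum_t\alpha_t\rho_t<\infty$. For the classes $\cP_d$ with $d\le2$ and $\cP_d^p$ with $p\ge\max(d,2)$, it is safe if and only if $\rho_t\to0$.
\end{proposition}
\begin{proof}
Sufficiency is given by Propositions~\ref{prop:sufficient} and~\ref{prop:sard}. The quadratic example at the start of this section excludes $\rho_t\not\to0$ in every class. Every schedule is bounded, so Proposition~\ref{prop:cycle} covers the remaining case. For $\cP_d$ we use it with $p=2$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{The Cost of Inference}

For $\alpha_t=t^{-\mu}$ with $\frac12<\mu\le1$ and $\rho_t=t^{-\lambda}$ with $\lambda\ge0$, the exact condition for $d\ge3$ is $\lambda>1-\mu$. Summable tolerances require $\lambda>1$. For $\alpha_t=1/t$ and $\rho_t=\log^{-\lambda}(t+1)$ the exact condition is $\lambda>1$.

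To see the effect, consider iterations in which the sample gradient is bounded away from zero. A solver that certifies a gap of $O(k^{-2})$ after $k$ passes meets the test within $O(\rho_t^{-1/2})$ passes. For summable non-increasing tolerances this bound grows faster than $\sqrt t$. For $\alpha_t=1/t$ and $\rho_t=\log^{-2}(t+1)$ it is $O(\log t)$. For a linearly convergent solver the bound drops from order $\log t$ to order $\log\log t$.

Proposition~\ref{prop:sufficient} uses monotonicity only to obtain $\rho_t\to0$, so a tolerance proportional to $\alpha_t$ always suffices. This choice is the full-batch test of~\cite{zach} with $1/L$ replaced by the actual step size. It also gives a finite-time bound. With $\alpha_t=\rho_t=1/(2L\sqrt T)$ for $t\le T$, iterating Eq.~\ref{eq:descent} yields
\[
\frac1T\sum\nolimits_{t=1}^T\EE\norm{\nabla M(\theta_{t-1})}^2\le\frac{4e^2LM(\theta_0)}{\sqrt T}.
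\]

\subsection{Biased Stochastic Gradients}

Consider stochastic gradient descent on a lower-bounded function with Lipschitz gradient, with bounded martingale noise and a bias of norm at most $\beta_t$, where $\beta_t$ decreases to zero. The usual sufficient condition for stationary accumulation points is $\sum_t\alpha_t\beta_t^2<\infty$. For $d\ge3$ it is also necessary. Indeed, apply Proposition~\ref{prop:cycle} with $\bar c=\sup_t\alpha_t$ and $\rho_t=c\beta_t^2$. For small $c>0$, Eq.~\ref{eq:bias} shows that the resulting run has bias at most $\beta_t$. Thus no slower decay of the bias can replace the Sard-type assumptions in~\cite{benaim,tadic}, even for bounded iterates and $C^{d-1}$ objectives.

\section{Conclusion}

For at least three parameters, truncated stochastic inference with non-increasing tolerances is safe exactly when $\sum_t\alpha_t\rho_t<\infty$. Additional smoothness of the objective leaves this condition unchanged until the class $C^{d-1,1}$ is reached, where it relaxes to $\rho_t\to0$.

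These are worst-case statements, and the inner objective in Eq.~\ref{eq:E} is tailored to the valley. We leave open whether a standard solver on a quadratic inner problem can produce the same cycling, and what the exact condition is for non-monotone tolerances.

\appendix

\section{Descent with vanishing errors}
\label{app:descent}

We prove Lemma~\ref{lem:descent}. The martingale differences $\xi_t=\alpha_t\ip{\nabla U(\theta_{t-1})}{g_t-\bar g_t}$ have summable conditional variances on the given event, so $\sum_t\xi_t$ converges a.s.\ on it. Fix such a sample path and put $Z_t=U(\theta_t)-\sum_{t'>t}\xi_{t'}$. Then $Z_t-U(\theta_t)\to0$ and $Z_t-Z_{t-1}\to0$. The descent lemma gives
\begin{align}
  Z_t\le Z_{t-1}-\alpha_t\left(\tfrac12\norm{\nabla U(\theta_{t-1})}^2-o(1)\right).
  \label{eq:Z}
\end{align}

(a) Suppose that $\norm{\nabla U(\theta_t)}\ge2\kappa>0$ infinitely often. The gradient changes by $O(\alpha_t)$ per step, $\alpha_t\to0$, and $\sum_t\alpha_t=\infty$. After each sufficiently late such time, its norm therefore stays above $\kappa$ for a block of steps whose step sizes sum to at least a fixed positive constant. By Eq.~\ref{eq:Z}, $Z_t$ drops by a fixed amount over each of these blocks. This contradicts its convergence.

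(b) The sequence $Z_t$ is bounded. If it does not converge, choose $c$ strictly between its lower and upper limit such that $c$ is not a critical value of $U$ on $K$. By compactness there is $\kappa>0$ with $\norm{\nabla U}\ge\kappa$ on $K\cap\{|U-c|\le2\kappa\}$. Let $t$ be large. If $Z_{t-1}\le c-\kappa$, then $Z_t\le c$ because the increments vanish. If $c-\kappa\le Z_{t-1}\le c$, then $Z_t\le Z_{t-1}$ by Eq.~\ref{eq:Z}. Hence $Z_t$ eventually stays at or below $c$, a contradiction. \qed

\section{Construction of the valley}
\label{app:valley}

We prove Lemma~\ref{lem:valley}. Near $B$ the coordinates $(s,y)$ are Cartesian. Some auxiliary functions below jump by a constant across the cut $s=\pm\ell/2$. Their gradients extend across it and are locally gradients on the whole tube.

\paragraph{Rearranging balls}
Let $m$ be a large integer and $r=m^{-1/p}\le\min(r_0,\frac14)$. Since $m=o(r^{-d})$, there are maps $S_j(x)=z_j+rx$, $j=1,\dotsc,m$, such that the balls $S_j(B)$ are disjoint and lie in the interior of $B$. This is the only use of $p<d$. Choose also disjoint intervals $I_j=[s_j-\omega,s_j+\omega]\subset(-\frac12,\frac12)$ in increasing order, and put $\Pi_j(s,y)=(s_j+\omega s,ry)$. The ellipsoids $\Pi_j(B)$ are disjoint and lie in the interior of $B$.

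There is a smooth diffeomorphism $\Phi$ of $\R^d$, equal to the identity outside a compact subset of the interior of $B$, such that
\[
\Phi\circ S_j=\Pi_j\quad\text{on }B,\qquad j=1,\dotsc,m.
\]
To see this, shrink the balls, move their centers to the points $s_je_1$ along collision-free paths, and expand them to the ellipsoids. Then apply the isotopy extension theorem~\cite[Ch.~8, Thm.~1.3]{hirsch}: a smooth isotopy of a compact submanifold in the interior of a manifold extends to a compactly supported ambient isotopy.

\paragraph{Two profiles}
Put $\pi(s)=s/3-\chi(s)$ and
\[
\chi_1(s)=\frac1m\sum\nolimits_j\chi\big((s-s_j)/\omega\big).
\]
We also need a smooth function $\pi_1$ such that
\begin{enumerate}
\item $\pi_1(s)=\pi(s)$ for $|s|\ge\frac12$,
\item $\pi_1(s_j+\omega s)=\mathrm{const}_j+r\pi(s)$ for $|s|\le1$,
\item $\pi_1'>0$ outside the intervals $I_j$.
\end{enumerate}
Conditions 1 and 2 prescribe $\pi_1'$ except on the open gaps that the $I_j$ leave in $(-\frac12,\frac12)$. Next to each gap the prescribed derivative is a positive constant. The integral of $\pi_1'$ over $[-\frac12,\frac12]$ must be $-\frac23$, and each $I_j$ contributes $-r/3$. The gaps must thus contribute $(mr-2)/3$. This is positive because $mr=r^{1-p}\ge4$, so a smooth positive interpolation exists. Note that
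\begin{align}
  \chi_1'(s)=0\quad\text{and}\quad\pi_1'(s)\ge c>0\qquad\text{if }|s-s_j|\ge\omega/2\text{ for all }j.
  \label{eq:profiles}
\end{align}

\paragraph{The recursion}
Let $\psi(y)$ be smooth, equal to $1$ for $\norm y\le\frac14$ and to $0$ for $\norm y\ge\frac12$. Set $\tilde F=\chi+\psi\,(\chi_1-\chi)$ and $\tilde P=\pi+\psi\,(\pi_1-\pi)$. With a constant $A\ge1$ to be chosen, define
\begin{align*}
  h_0&=A\norm y^p,& F_0&=\chi(s),& P_0&=\pi(s),\\
  h_1&=h_0\circ\Phi,& F_1&=\tilde F\circ\Phi,& P_1&=\tilde P\circ\Phi.
\end{align*}
Let $X$ stand for $h$, $F$ or $P$, with the exponent $\kappa=p$, $p$ or $1$, respectively. Then $X_1-X_0$ has compact support in the interior of $B$. Since $1/m=r^p$, we have $X_1\circ S_j=\mathrm{const}_j+r^\kappa X_0$ on $B$, with zero constants for $X=h$. For a word $\mathbf j=(j_1,\dotsc,j_l)$ let $S_{\mathbf j}=S_{j_1}\circ\dots\circ S_{j_l}$, and define
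\begin{align}
  X_k=X_0+\sum_{l=0}^{k-1}\ \sum_{|\mathbf j|=l}r^{\kappa l}\,(X_1-X_0)\circ S_{\mathbf j}^{-1}.
  \label{eq:series}
\end{align}
Let $\Omega$ be $\cT_3$ with the interiors of the balls $S_j(B)$ removed. Eq.~\ref{eq:series} implies, for $k\ge1$,
\begin{align}
  X_k=X_1\ \text{ near }\Omega,\qquad X_k\circ S_j=\mathrm{const}_j+r^\kappa X_{k-1}\ \text{ on }B.
  \label{eq:selfsimilar}
\end{align}
Summands of the same level $l$ have disjoint supports. For $X\in\{h,F\}$ their derivatives of order $i\le q=\lceil p\rceil-1$ are $O(r^{(p-i)l})$. Hence $h_k\to h$ and $F_k\to F$ in $C^q$, the limits satisfy Eq.~\ref{eq:selfsimilar} with $k=\infty$, and
\begin{align}
  \norm{\nabla h_k-\nabla h}+\norm{\nabla F_k-\nabla F}=O(\eps_k).
  \label{eq:tail}
\end{align}
With $\sigma=\chi(s-3)$ we set
\[
f=h+F-\sigma,\qquad G=\nabla(h-F-\sigma),\qquad G_k=\nabla(h_k-F_k-\eps_kP_k-\sigma).
\]
The jumps of $F$ and $\sigma$ cancel in $f$. We extend $f$ and $h$ to $\R^d$ using a smooth cutoff that equals $1$ near $\cT_3$ and is supported in the interior of $\cT_4$.

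\paragraph{Smoothness}
Let $X\in\{h,F\}$. The functions $X_0$ and $X_1$ are locally in $\cH^p$, so it remains to bound the H\"older quotient
\[
\norm{D^qX(x)-D^qX(x')}\,/\,\norm{x-x'}^{p-q}
\]
for distinct $x,x'\in2B$. If both points lie in one ball $S_j(B)$, then applying $S_j^{-1}$ leaves the quotient unchanged by Eq.~\ref{eq:selfsimilar}. After finitely many such steps no $S_j(B)$ contains both.

Let $B'$ be a closed ball in the interior of $B$ that contains all $S_j(B)$ and the support of $X_1-X_0$. If $\norm{x-x'}\ge r\operatorname{dist}(B',\partial B)$, the quotient is bounded because $D^qX$ is. Otherwise neither point lies in $\bigcup_jS_j(B')$. This set contains the support of $X-X_1$, so the quotient equals that of $X_1$. Thus $f,h\in\cH^p$.

\paragraph{Estimates on $\Omega$}
The set $\Phi(\Omega)$ is $\cT_3$ without the interiors of the ellipsoids. We split it into a near part, where $\norm y<r/2$, and a far part.

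In the near part $|s-s_j|\ge\omega/2$ for all $j$, and $\psi=1$. By Eq.~\ref{eq:profiles}, $\nabla\tilde F=0$ there, and
\[
\nabla(h_0-\tilde F-\eps_k\tilde P-\sigma)=\nabla h_0-\big(\eps_k\pi_1'(s)+\chi'(s-3)\big)\nabla s.
\]
The two terms on the right are orthogonal and $\chi'\ge0$, so the norm is at least a constant multiple of $\eps_k$. Since $\sigma\circ\Phi=\sigma$ and $D\Phi$ has a bounded inverse, the same holds for $G_k$, $k\ge1$, on the preimage of the near part.

In the far part $\norm{\nabla h_0}\ge Ap(r/2)^{p-1}$. None of $\Phi$, $F_1$, $P_1$, $\sigma$ depends on $A$. We fix $A$ so large that on the preimage of the far part
\[
\norm{\nabla h_1}\ge2\left(\norm{\nabla F_1}+\norm{\nabla P_1}+\norm{\nabla\sigma}+1\right).
\]
Combining both parts gives, for some $c'>0$ and all $k\ge1$,
\begin{align}
  \norm{\nabla F}\le\tfrac12\norm{\nabla h},\qquad\norm{G_k}\ge c'\eps_k\qquad\text{on }\Omega.
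  \label{eq:shell}
\end{align}
Moreover, $h=h_0\circ\Phi$ near $\Omega$, so on $\Omega$ the gradient $\nabla h$ vanishes only where $h=0$.

\paragraph{Proof of (a) and (b)}
By Eq.~\ref{eq:selfsimilar}, the last statement and the first inequality in Eq.~\ref{eq:shell} carry over to every set $S_{\mathbf j}(\Omega\cap B)$. Each remaining point of $\cT_3$ lies in balls $S_{\mathbf j}(B)$ of all levels, and there scaling shows that $h$, $\nabla h$ and $\nabla F$ vanish. Both statements therefore hold throughout $\cT_3$. Since $\nabla\sigma\perp\nabla h$, this proves (a).

Put $H=h-\sigma$. Then $\norm{\nabla F}\le\frac12\norm{\nabla H}$, $\nabla f=\nabla H+\nabla F$ and $G=\nabla H-\nabla F$. Both $\norm{\nabla f}$ and $\norm G$ thus lie between $\frac12\norm{\nabla H}$ and $\frac32\norm{\nabla H}$, and
\[
\ip G{\nabla f}=\norm{\nabla H}^2-\norm{\nabla F}^2\ge\tfrac34\norm{\nabla H}^2\ge\tfrac13\norm{\nabla f}^2.
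\]
This proves (b).

\paragraph{Proof of (c)}
By Eq.~\ref{eq:selfsimilar} with $\kappa=1$ and induction, the gradients $\nabla P_k$ are uniformly bounded. With Eq.~\ref{eq:tail} this gives $\norm{G_k-G}=O(\eps_k)$. Since $\sigma=0$ on $B$ and $\eps_k=\eps_1\eps_{k-1}$, Eq.~\ref{eq:selfsimilar} also gives
\begin{align}
  G_k(S_jx)=\eps_1G_{k-1}(x),\qquad DG_k(S_jx)=r^{p-2}DG_{k-1}(x)\qquad(x\in B).
  \label{eq:Gscale}
\end{align}
The field $G_0=\nabla h_0-(\frac13+\chi'(s-3))\nabla s$ is bounded away from zero on $\cT_3$. Eqs.~\ref{eq:shell} and~\ref{eq:Gscale} and induction therefore yield $\norm{G_k}\ge\eps_k/C$ on $\cT_3$.

Finally, each $G_k$ is continuously differentiable because $p\ge2$. The derivative $DG_0$ is bounded on $\cT_3$, and the derivatives $DG_k$ are uniformly bounded on $\Omega$. Since $r^{p-2}\le1$, Eq.~\ref{eq:Gscale} extends this bound to $\cT_3$. Intrinsic and Euclidean distances in $\cT_3$ are comparable, so the fields $G_k$ are uniformly Lipschitz. \qed

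\small
\begin{thebibliography}{99}

\bibitem{ajalloeian} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem{bates} S.~M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. \emph{Proc. Amer. Math. Soc.}, 117, 1993.

\bibitem{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.

\bibitem{bertsekas} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10, 2000.

\bibitem{bolte} J.~Bolte, T.~Le, E.~Moulines, and E.~Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

\bibitem{daniilidis} A.~Daniilidis and D.~Drusvyatskiy. Pathological subgradient dynamics. arXiv:1910.13604, 2019.

\bibitem{davis} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.

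\bibitem{gehring} F.~W. Gehring and J.~V\"ais\"al\"a. Hausdorff dimension and quasiconformal mappings. \emph{J. London Math. Soc.}, 6, 1973.

\bibitem{hirsch} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{hurley} M.~Hurley. Chain recurrence, semiflows, and gradients. \emph{J. Dynam. Differential Equations}, 7, 1995.

\bibitem{jin} C.~Jin, P.~Netrapalli, and M.~I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? \emph{ICML}, 2020.

\bibitem{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.

\bibitem{parizi} S.~Naderi Parizi, K.~He, R.~Aghajani, S.~Sclaroff, and P.~Felzenszwalb. Generalized majorization-minimization. \emph{ICML}, 2019.

\bibitem{pavlica} D.~Pavlica and L.~Zaj\'{\i}\v{c}ek. Morse--Sard theorem for d.c.\ functions and mappings on $\R^2$. \emph{Indiana Univ. Math. J.}, 55, 2006.

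\bibitem{rios} R.~R\'{\i}os-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

\bibitem{tadic} V.~B. Tadi\'c and A.~Doucet. Asymptotic bias of stochastic gradient search. arXiv:1709.00291, 2017.

\bibitem{whitney} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1, 1935.

\bibitem{zach} C.~Zach and H.~Le. Truncated inference for latent variable optimization problems: Application to robust estimation and learning. arXiv:2003.05886, 2020.

\end{thebibliography}

\end{document}
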